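# Optimal quadratic error of the conditional hazard function for functional data in a Banach space, and the limits of linear smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a conditional hazard function on $[0,1]$, given a covariate in an arbitrary infinite-dimensional separable Banach space. The hazard is bounded away from zero and is Hölder on the whole space, of order $s>1$ in the covariate and $\gamma>0$ in time. The only assumption on the covariate is that $O(r^{-d})$ balls of radius $r$ cover its support. We prove that the minimax integrated quadratic error, over all such hazards and covariate laws, is $n^{-2/(2+\kappa)+o(1)}$, where
$$\kappa=\max\Big\{\frac ds+\frac1\gamma,\ \frac d2,\ \frac d{1+d\tau}\Big\},\qquad \tau=1-\frac1p,$$
and $p$ is the supremum of the Rademacher types of the space. We also determine the best exponent for linear smoothers of the conditional density. It has the same form, with $\tau$ replaced by an index defined through determinants. In $L^q$ with $2<q<\infty$, all linear smoothers are polynomially suboptimal when $d<q$ and $s,\gamma$ are large. For supports of metric entropy $O(r^{-\eta})$ we find the exact logarithmic rate, which improves on the Lipschitz rate if and only if $p>1$.

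**Key words:** conditional hazard function, functional variable, local linear estimation, minimax rate, Rademacher type.

**AMS Mathematics Subject Classification:** 62G05, 62G20, 62R10, 46B07.

**Résumé.** Nous déterminons l'exposant minimax de l'erreur quadratique intégrée pour une fonction de hasard conditionnelle höldérienne et minorée, lorsque la covariable appartient à un espace de Banach séparable de dimension infinie et que son support a des nombres de recouvrement polynomiaux. Cet exposant ne dépend de l'espace que par son type. Celui des lisseurs linéaires de la densité conditionnelle dépend d'un autre invariant.

## 1. Introduction

In nonparametric functional statistics the user chooses a norm or a semi-metric on the curves, and this choice is usually assessed through the small ball probability $\phi_x(r)=\mathbb P(\|X-x\|\le r)$; see Ferraty and Vieu (2006). Local linear methods were brought into this setting, by Barrientos-Marin et al. (2010) and Berlinet et al. (2011) among others, to exploit smoothness beyond the Lipschitz condition.

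Kernel estimation of the conditional hazard function was studied by Ferraty et al. (2008) and Quintela-del-Río (2008). Massim and Mechab (2016) proposed a local linear version. Merouan, Mechab and Massim (2018) gave for it a pointwise quadratic error of order
$$h_H^4+h_K^4+\frac1{nh_H\phi_x(h_K)},\tag{1}$$
where $h_H$ and $h_K$ are the bandwidths. The kernel method has $h_K^2$ in place of $h_K^4$. When $\phi_x(r)\asymp r^d$, the resulting rates are $n^{-4/(5+d)}$ and $n^{-4/(5+2d)}$. The hypotheses behind (1) include an asymptotic symmetry of the law of $X$ and the smoothness of a conditional expectation taken under that law. They leave open whether smoothness of the hazard itself produces the gain, and whether a method of local linear type is the right way to obtain it.

Related work does not settle these questions. Mas (2012) and Chagny and Roche (2014) proved lower bounds in Hilbert space. Meister (2016), whose framework is the closest to ours, found the minimax regression rate over all covariate laws on a set of given metric entropy, for Hölder exponents at most one. Ferraty and Nagy (2022) and Birke and Greger (2025) reduce the bias under local hypotheses involving the covariate law. Jirak et al. (2025) obtain polynomial rates for supersmooth functions on a Hilbert space. In a fixed Euclidean space, Nakada and Imaizumi (2020) show that the Minkowski dimension of the support governs the rate.

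We answer both questions for the integrated error, in every infinite-dimensional separable Banach space. The norm matters through more than its small balls. Its Rademacher type determines what can be achieved, and a second invariant determines what linear smoothers can achieve. For example, take a hazard of smoothness two in both variables and a covariate in $L^q$. The exponent $4/(5+d)$ suggested by (1) is the minimax exponent for every $d$ exactly when $q\ge(1+\sqrt2)/2$. Linear smoothers of the density reach it for every $d$ exactly when, in addition, $q\le3+2\sqrt2$.

Several ideas come from elsewhere. The link between type and shattering by *linear* functionals is due to Gurvits (2001) and Mendelson and Schechtman (2004). The exponent $1/d+1-1/p$ appears in the entropy of convex hulls (Carl et al., 1999). Our first estimator is a progressive mixture as in Yang and Barron (1999); see Bilodeau et al. (2023) for empirical entropy in conditional density estimation. Treating the evaluation point as an extra design point follows Forster and Warmuth (2002). The lower bound for linear smoothers uses the quadratic hull idea of Donoho et al. (1990).

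Section 2 gives the model, the estimators and the assumptions. Section 3 states the results and applies them to $L^q$. Section 4 contains the proofs, and Section 5 concludes.

## 2. Description of the Model, Notation and Assumptions

### 2.1. Model and estimators

Let $\mathcal F$ be an infinite-dimensional separable real Banach space. We observe independent copies $(X_i,Y_i)_{i\le n}$ of a pair $(X,Y)\in\mathcal F\times[0,\infty)$. The law $\mu$ of $X$ is unknown. Given $X=x$, the response has distribution function $F^x$ and, on $[0,1]$, a density $f^x$. The target is
$$h(x,y)=h^x(y)=\frac{f^x(y)}{1-F^x(y)},\qquad 0\le y\le1 .$$
For a probability $\nu$ on $\mathcal F$, put $\|u\|_\nu^2=\int\!\int_0^1u(x,y)^2\,dy\,\nu(dx)$. The error of an estimator is $\mathbb E\|\widehat h-h\|_\mu^2$.

A *linear smoother* of the conditional density is an estimator
$$\widetilde f^x=\sum_{i=1}^nW_i(x,X_1,\dots,X_n,Y_i),\tag{2}$$
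where each $W_i$ is measurable with values in $L^2[0,1]$. Kernel, nearest neighbour, local linear and local polynomial estimators have this form when their tuning does not use the responses. This includes the density estimator of Merouan et al. (2018), whatever its locating functions.

We use two estimators. Let $\mathcal H$ be the class of hazards defined in (H2) below. To estimate at $x$, form
$$\nu=\frac1{n+1}\Big(\delta_x+\sum_{i=1}^n\delta_{X_i}\Big).$$

**The mixture estimator.** Fix a countable $\mathcal H_0\subset\mathcal H$ that is dense for uniform convergence on compact sets. For $j\ge1$, let $\mathcal N_j\subset\mathcal H_0$ be a smallest $2^{-j}$-net of $\mathcal H$ for $\|\cdot\|_\nu$. Put $\pi_0=\sum_j2^{-j}\,\mathrm{Unif}(\mathcal N_j)$. For a hazard $g$, write
$$\bar F_g(x,y)=\exp\Big(-\int_0^yg(x,t)\,dt\Big),\qquad p_g(x,y)=\begin{cases}g(x,y)\bar F_g(x,y),&y\le1,\\ \bar F_g(x,1),&y>1.\end{cases}$$
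Let $\pi_i$ be the probability proportional to $\pi_0(g)\prod_{l\le i}p_g(X_l,Y_l)$, and let $\bar\pi=(n+1)^{-1}\sum_{i=0}^n\pi_i$. Define
$$\widehat h^x(y)=\frac{\widehat f^x(y)}{1-\widehat F^x(y)}=\frac{\int g(x,y)\bar F_g(x,y)\,\bar\pi(dg)}{\int\bar F_g(x,y)\,\bar\pi(dg)}.\tag{3}$$

**The projection estimator.** Given an integer $D$, choose a subspace of $L^2(\nu\otimes dy)$ of dimension at most $D$, spanned by continuous functions. Choose it so that its largest distance to the densities associated with $\mathcal H$ is within $1/n$ of the smallest possible. If $\Pi$ is the kernel of the orthogonal projection on this subspace, set
$$\widetilde f^x(y)=\frac1{n+1}\sum_{i=1}^n\Pi(x,y;X_i,Y_i)\mathbf 1\{Y_i\le1\}.\tag{4}$$
This is a linear smoother.

The nets and the subspace are chosen as measurable functions of $\nu$ alone, as explained in the proof of Lemma 5.

### 2.2. Notation and assumptions

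For $s>0$, let $\ell=\lceil s\rceil-1$. The class $\mathcal C^s(L)$ consists of the $\ell$ times Fréchet differentiable functions $m$ such that
$$\|D^jm(x)\|\le L\quad(0\le j\le\ell),\qquad\|D^\ell m(x)-D^\ell m(x')\|\le L\|x-x'\|^{s-\ell}$$
for all $x,x'$, in operator norm. We use the same definition on $[0,1]$. We write $u\in\mathcal C^{s,\gamma}(L)$ if $u(\cdot,y)\in\mathcal C^s(L)$ for every $y\in[0,1]$ and $u(x,\cdot)\in\mathcal C^\gamma(L)$ for every $x\in\mathcal F$.

Fix $s>1$, $\gamma,d,\eta>0$, $A\ge1$ and $L\ge2$.

**(H1)** For $0<r\le1$, the support of $\mu$ is covered by at most $Ar^{-d}$ closed balls of radius $r$.

**(H1′)** The same holds with $\exp(Ar^{-\eta})$ in place of $Ar^{-d}$.

**(H2)** The hazard belongs to $\mathcal H=\{g\in\mathcal C^{s,\gamma}(L):g\ge1/L\}$.

We study
$$\mathcal R_n=\inf_{\widehat h}\,\sup\,\mathbb E\|\widehat h-h\|_\mu^2,\qquad\mathcal R_n^{\rm lin}=\inf_{\widetilde f\text{ of the form (2)}}\,\sup\,\mathbb E\|\widetilde f-f\|_\mu^2 .$$
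The suprema run over all laws of $(X,Y)$ that satisfy the assumptions in force.

Two indices describe the space. Let $\omega_i$ be independent random signs. The space has *type* $p\in[1,2]$ if $\mathbb E\|\sum\omega_iv_i\|\le C(\sum\|v_i\|^p)^{1/p}$ for all finite families $(v_i)$. Let $p_{\mathcal F}$ be the supremum of its types. Its *Grothendieck numbers* (see Geiss, 1990) are
$$\Gamma_k=\sup\big\{|\det(\xi_j(x_i))_{i,j\le k}|^{1/k}:\ x_i\in\mathcal F,\ \xi_j\in\mathcal F^*,\ \|x_i\|\le1,\ \|\xi_j\|\le1\big\}.$$
Auerbach's lemma and Hadamard's inequality give $1\le\Gamma_k\le\sqrt k$. We define
$$\tau=1-\frac1{p_{\mathcal F}},\qquad\tau_{\rm lin}=\frac12-\limsup_{k\to\infty}\frac{\log\Gamma_k}{\log k}.$$
Both indices lie in $[0,1/2]$. Finally, put
$$\sigma=\min(s,2),\qquad\kappa_1=\frac ds+\frac1\gamma,\qquad\kappa(\theta)=\max\Big\{\kappa_1,\ \frac d2,\ \frac d{1+d\theta}\Big\}.\tag{5}$$
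Constants $c,C>0$ depend only on $\mathcal F$ and on the fixed parameters.

**Comments on the assumptions.** Assumption (H1) follows from the fractal condition $\phi_x(r)\ge ar^d$ for $r\le1$ and $x$ in the support. The laws used in our lower bounds under (H1) satisfy this condition with $a=1$. Hence Theorems 1 and 2 also hold when (H1) is replaced by the fractal condition. Assumption (H1′) is the entropy bound of Meister (2016), and it covers curves lying in a Hölder ball. In (H2), smoothness is required on all of $\mathcal F\times[0,1]$, so that this assumption does not involve $\mu$.

## 3. Results

### 3.1. Main results: mean squared convergence

**Theorem 1.** *Under (H1) and (H2), for large $n$,*
$$c\,n^{-2/(2+\kappa(\tau))}\le\mathcal R_n\le n^{-2/(2+\kappa(\tau))+o(1)}.$$
*The estimator (3), which does not use $A$, $d$ or $\tau$, attains the upper bound.*

*Suppose that exactly one of the three terms attains the maximum $\kappa(\tau)$. If it is the third, suppose also that $\mathcal F$ has type $p_{\mathcal F}$. Then $\mathcal R_n\asymp n^{-2/(2+\kappa(\tau))}$, and (3) attains this order.*

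**Theorem 2.** *Under (H1) and (H2),*
$$\limsup_{n\to\infty}\frac{\log\mathcal R^{\rm lin}_n}{\log n}=-\frac2{2+\kappa(\tau_{\rm lin})}.$$
*If the maximum $\kappa(\tau_{\rm lin})$ is attained only by the first term, or only by the second, then $\mathcal R_n^{\rm lin}\asymp n^{-2/(2+\kappa(\tau_{\rm lin}))}$.*

**Theorem 3.** *Under (H1′) and (H2),*
$$\mathcal R_n\asymp(\log n)^{-2\beta/\eta},\qquad\beta=\begin{cases}\min(s,2)&\text{if }p_{\mathcal F}>1,\\1&\text{if }p_{\mathcal F}=1,\end{cases}$$
*and the estimator (3) attains this order.*

**Comparison remark.** By Lemma 1 below, the density and the hazard have the same minimax rate. Theorems 1 and 2 can therefore be compared directly.

The first term in (5) is the classical one, and it is the term that (1) gives when $s=\gamma=2$. The second is produced by quadratic forms on $\mathcal F$, and the third by linear functionals. No increase of $s$ or $\gamma$ removes these two. Only the third depends on the norm, and only it can separate linear smoothers from general estimators.

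The upper bounds rest on an approximation theorem. Let $\nu$ be a finitely supported probability and $\mathcal G$ a class of functions. We write $\mathcal E(\mathcal G,\nu,\varepsilon)$ for the logarithm of the least number of $\|\cdot\|_\nu$-balls of radius $\varepsilon$ covering $\mathcal G$. We write $\mathcal W(\mathcal G,\nu,\varepsilon)$ for the least dimension of a linear space within distance $\varepsilon$ of every element of $\mathcal G$. Consider the conditions
$$(T_\theta):\ \ \mathbb E\Big\|\sum_{i\le k}\omega_iv_i\Big\|\le Ck^{1-\theta}\max_i\|v_i\|,\qquad\qquad(G_\theta):\ \ \Gamma_k\le Ck^{1/2-\theta},$$
each required for all $k$. Both hold for $\theta=0$. The first holds for $0\le\theta<\tau$, and for $\theta=\tau$ if $\mathcal F$ has type $p_{\mathcal F}$. The second holds for $0\le\theta<\tau_{\rm lin}$.

**Theorem 4.** *Let $\theta\in[0,1/2]$ satisfy $1+d\theta\ne\sigma$. Let $\kappa_0\ge d/\min(\sigma,1+d\theta)$, with $\kappa_0\ne\kappa_1$. Under $(T_\theta)$, for every finitely supported $\nu$ satisfying (H1) and every $\varepsilon>0$,*
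$$\mathcal E(\mathcal C^s(1),\nu,\varepsilon)\le CA\,\varepsilon^{-\kappa_0},\tag{6}$$
$$\mathcal E(\mathcal C^{s,\gamma}(1),\nu,\varepsilon)\le CA\,\varepsilon^{-\max(\kappa_0,\kappa_1)}.\tag{7}$$
*Under $(G_\theta)$, the same bounds hold for $\mathcal W$. The constant $C$ does not depend on $A$, $\nu$ or $\varepsilon$.*

The theorems are deduced from seven lemmas.

**Lemma 1.** *Assume (H2).*

*(i) We have $f\le L$ and $f\in\mathcal C^{s,\gamma}(C)$.*

*(ii) Every estimator of $f$ yields an estimator of $h$ with at most $C$ times its loss, and conversely.*

*(iii) Let $g,g'$ be hazards on $[0,1]$ with values in $[1/L,L]$. The Kullback–Leibler divergence between the corresponding laws of $\min(Y,1)$ lies between $c\int_0^1(g-g')^2$ and $C\int_0^1(g-g')^2$.*

A finite set is *$t$-shattered* by $\mathcal G$ if there is a function $w$ on it with the following property: for every subset, some $m\in\mathcal G$ satisfies $m\ge w+t$ on the subset and $m\le w$ on its complement.

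In the next two lemmas, $r_k=2^{-k}$, and $S\subset\mathcal F$ is a finite set covered by at most $N_k$ balls of radius $r_k$ for each $0\le k\le J$.

**Lemma 2.** *Under $(T_\theta)$, if $\mathcal C^s(1)$ $t$-shatters $M\ge2N_J$ points of $S$, then*
$$t\le C\Big\{r_J^\sigma+r_J\sum_{k=0}^Jr_k^{\sigma-1}(N_k/M)^\theta\Big\}.$$

**Lemma 3.** *Assume $(G_\theta)$. Let $\nu$ be a probability on $S$, and let $b_0,\dots,b_J>0$. Some linear space of dimension at most $N_J+\sum_kN_kb_k$ approximates every $m\in\mathcal C^s(1)$ in $L^2(\nu)$ within*
$$C\Big\{r_J^\sigma+r_J\sum_{k=0}^Jr_k^{\sigma-1}b_k^{-\theta}\Big\}.$$

**Lemma 4.** *Let $0<\kappa_0\ne\kappa_1$. If (6) holds for all $A$, $\nu$ and $\varepsilon$, then so does (7). The same implication holds for $\mathcal W$.*

**Lemma 5.** *Assume (H2), and let $\nu$ range over the finitely supported probabilities on the support of $\mu$. The estimator (3) satisfies*
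$$\mathbb E\|\widehat h-h\|_\mu^2\le C\inf_{j\ge1}\Big\{4^{-j}+\frac{j+\sup_\nu\mathcal E(\mathcal H,\nu,2^{-j}/3)}n\Big\}.$$
*If the class of densities associated with $\mathcal H$ has $\mathcal W(\cdot,\nu,\varepsilon)\le D$ for all $\nu$, then the estimator (4) satisfies $\mathbb E\|\widetilde f-f\|_\mu^2\le2(\varepsilon+1/n)^2+2L^2D/n$.*

**Lemma 6.** *Assume (H2). For large $n$, we have $\mathcal R_n\ge cn^{-2/(2+\kappa(\tau))}$ under (H1), and $\mathcal R_n\ge c(\log n)^{-2\beta/\eta}$ under (H1′).*

**Lemma 7.** *Assume (H1) and (H2), and put $\kappa_3=d/(1+d\tau_{\rm lin})$. Then $\mathcal R_n^{\rm lin}\ge n^{-2/(2+\kappa_3)-o(1)}$ along a subsequence.*

**Proof of Theorem 1.** The lower bound is Lemma 6. For the upper bound, take $\theta=0$ if $\tau=0$. Otherwise take $\theta<\tau$ close to $\tau$, with $1+d\theta\neq\sigma$. Put $\kappa_0=d/\min(\sigma,1+d\theta)$, so that $\max(\kappa_0,\kappa_1)=\kappa(\theta)$. If $\kappa_0=\kappa_1$, increase $\kappa_0$ slightly.

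By (7), the entropy of $\mathcal H$ is at most $C\varepsilon^{-\kappa'}$, with $\kappa'$ arbitrarily close to $\kappa(\tau)$. Lemma 5 with $2^j\asymp n^{1/(2+\kappa')}$ gives the error $Cn^{-2/(2+\kappa')}$.

If the first or the second term is the unique maximum, then for $\theta$ close to $\tau$ we have $\kappa(\theta)=\kappa(\tau)$ and $\kappa_0\ne\kappa_1$. If the third is the unique maximum and $(T_\tau)$ holds, take $\theta=\tau$. Then $1+d\tau<\sigma$ and $\kappa_0>\kappa_1$. In each of these cases $\kappa'=\kappa(\tau)$ is allowed. ∎

**Proof of Theorem 2.** Choose $\theta$ and $\kappa_0$ in the same way, starting from $\tau_{\rm lin}$. Lemma 1(i) and Theorem 4 bound $\mathcal W$ for the class of densities by $C\varepsilon^{-\kappa'}$. Lemma 5 with $\varepsilon=n^{-1/(2+\kappa')}$ gives the upper bounds.

For the lower bounds, Lemma 1(ii) gives $\mathcal R_n^{\rm lin}\ge c\mathcal R_n$. Lemma 6 then accounts for the first two terms of (5), and Lemma 7 for the third. ∎

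### 3.2. Comparison on the spaces $L^q$

For $L^q[0,1]$ with $1\le q<\infty$, it is classical that $p_{\mathcal F}=\min(q,2)$ and that this type is attained.

Every $k$-dimensional subspace of $L^q$ is within Banach–Mazur distance $k^{|1/2-1/q|}$ of Euclidean space (Lewis, 1978). Hadamard's inequality therefore gives $\Gamma_k\le k^{|1/2-1/q|}$. Equality holds when $k$ is a power of two. To see this, work in a copy of $\ell_q^k$. Use the coordinate vectors on one side and the normalized rows of a Hadamard matrix on the other, the rows being the functionals if $q\le2$ and the vectors if $q>2$. Thus
$$\tau=\min\Big(1-\frac1q,\frac12\Big),\qquad\tau_{\rm lin}=\min\Big(1-\frac1q,\frac1q\Big).$$
Both indices vanish for $C[0,1]$, which contains $\ell_1$.

We draw three conclusions.

(a) For $q\le2$, linear smoothers attain the minimax exponent for all $s,\gamma,d$.

(b) Let $q>2$ and $d<q$. Then $d/(1+d/q)$ exceeds both $d/2$ and $d/(1+d/2)$. Hence linear smoothers miss the minimax exponent whenever $d/s+1/\gamma<d/(1+d/q)$.

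(c) For $s=\gamma=2$, the exponent $2/(2+\kappa(\theta))$ equals $4/(5+d)$ exactly when
$$\theta\ge\frac{d-1}{d(d+1)}.$$
The right side has maximum $3-2\sqrt2$, reached at $d=1+\sqrt2$. This gives the two thresholds for $q$ stated in the introduction.

**Table 1.** Exponent of $1/n$ for $s=\gamma=2$ and $d=3$. Formula (1) suggests $1/2$.

| Space | All estimators | Linear smoothers |
|---|---|---|
| $L^1$, $C[0,1]$ | $2/5$ | $2/5$ |
| $L^{12/11}$ | $5/11$ | $5/11$ |
| $L^2$ | $1/2$ | $1/2$ |
| $L^{12}$ | $1/2$ | $5/11$ |

## 4. Proofs

Let $\mathrm{fat}(t)$ be the largest size of a set $t$-shattered by a class $\mathcal G$, and let $|\cdot|$ be the Euclidean norm. We use four published theorems.

**(F1)** (Rudelson and Vershynin, 2006, Theorem 1.3.) If $\mathrm{fat}(at)\le\frac12\mathrm{fat}(t)$ for some $a>2$ and all $t>0$, then $\mathcal E(\mathcal G,\nu,t)\le C_a\,\mathrm{fat}(ct)$ for all finitely supported $\nu$. Here $c$ is an absolute constant.

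**(F2)** (Mendelson and Vershynin, 2003, Theorem 1.) For a class bounded by $1$ and $0<t<1$, we have $\mathcal E(\mathcal G,\nu,t)\le C\,\mathrm{fat}(ct)\log(2/t)$, with absolute constants.

**(F3)** (Dvoretzky, 1961.) For each $M$, every infinite-dimensional Banach space contains vectors $v_1,\dots,v_M$ with $|a|\le\|\sum a_iv_i\|\le2|a|$ for all $a\in\mathbb R^M$.

**(F4)** (Maurey and Pisier, 1976.) The same holds in $\mathcal F$ with $|a|$ replaced by the $\ell_{p_{\mathcal F}}$ norm of $a$.

We need the following consequence of (F1):
$$\mathrm{fat}(t)\le Bt^{-\kappa}\ \text{ for all }t>0\quad\Longrightarrow\quad\mathcal E(\mathcal G,\nu,t)\le C_\kappa Bt^{-\kappa}.\tag{8}$$
To obtain it, add points $1,2,\dots$ to the domain, and let the value at the point $j$ vary freely in $[0,(B/j)^{1/\kappa}]$. The shattering dimension of the enlarged class lies between $\lfloor Bt^{-\kappa}\rfloor$ and twice this number. So (F1) applies with $a=\max(3,4^{1/\kappa})$.

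**Proof of Lemma 1.** (i) We have $f=h\exp(-\int_0^yh)\le L$. The Taylor remainders of $h(\cdot,y)$ and of its derivatives are uniform in $y$, so we may differentiate in $x$ under the integral. The product and chain rules give the claim.

(ii) Truncate an estimator $\widehat f$ to $[0,L]$ and put $\widehat h=\widehat f/\max(1-\int_0^y\widehat f,\,e^{-L})$. Since $1-F\ge e^{-L}$,
$$|\widehat h-h|\le C\Big(|\widehat f-f|+\int_0^1|\widehat f-f|\,dy\Big).$$
Conversely, the map $g\mapsto g\exp(-\int_0^yg)$ is Lipschitz in $L^2[0,1]$ on functions with values in $[0,L]$.

(iii) The divergence equals $\int_0^1\{g\log(g/g')-g+g'\}\bar F_g\,dy$. The expression in braces is comparable to $(g-g')^2$, and $e^{-L}\le\bar F_g\le1$. ∎

**A multiscale local linear expansion.** Lemmas 2 and 3 use the same construction. Discard the covering balls that miss $S$. Give each centre of level $k\ge1$ a parent centre of level $k-1$, at distance at most $3r_k$. For $x\in S$, choose a centre $x_{(J)}$ of level $J$ within $r_J$ of $x$, and let $x_{(k)}$ be its ancestor of level $k$. The points sharing the same $x_{(k)}$ form a *cell of level $k$*. The cells are nested, and there are at most $N_k$ at level $k$.

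Let $m\in\mathcal C^s(1)$. Its derivative is $(\sigma-1)$-Hölder with constant $1$. Apply Taylor's formula at $x_{(J)}$ and telescope $Dm(x_{(J)})$ along the ancestors. This gives
$$m(x)=m(x_{(J)})+\sum_{k=0}^J\xi_{k,x}(x-x_{(J)})+e(x),\qquad|e(x)|\le r_J^\sigma,\tag{9}$$
where $\xi_{0,x}=Dm(x_{(0)})$ and $\xi_{k,x}=Dm(x_{(k)})-Dm(x_{(k-1)})$. The functional $\xi_{k,x}$ is constant on each cell of level $k$, and $\|\xi_{k,x}\|\le3r_k^{\sigma-1}$.

**Proof of Lemma 2.** Pair the shattered points inside the cells of level $J$. Each cell leaves at most one point unpaired, so we obtain $P\ge(M-N_J)/2\ge M/4$ disjoint pairs $(z_i,z_i')$. For every $\omega\in\{-1,1\}^P$, shattering provides $m_\omega\in\mathcal C^s(1)$ with
$$\omega_i\{m_\omega(z_i)-m_\omega(z_i')-w(z_i)+w(z_i')\}\ge t\qquad\text{for all }i.$$
Sum over $i$ and average over $\omega$. The terms in $w$ disappear. In (9), the constant terms cancel within each pair. Hence
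$$Pt\le2Pr_J^\sigma+3\sum_{k=0}^Jr_k^{\sigma-1}\sum_{Q\text{ of level }k}\mathbb E\Big\|\sum_{i:\,z_i\in Q}\omega_i(z_i-z_i')\Big\|.$$
If $Q$ contains $P_Q$ pairs, then $(T_\theta)$ bounds the last expectation by $Cr_JP_Q^{1-\theta}$. Hölder's inequality gives $\sum_QP_Q^{1-\theta}\le N_k^\theta P^{1-\theta}$. It remains to divide by $P$. ∎

**Proof of Lemma 3.** We first treat linear functionals. Let $\rho$ be a probability on a finite set, and let $v$ be an $\mathcal F$-valued map with $\|v\|\le r$. Fix an integer $b\ge1$ and put $\delta=2r\Gamma_b/\sqrt b$. We claim that some subspace of $L^2(\rho)$ of dimension less than $b$ lies within $\delta$ of every function $\xi\circ v$ with $\|\xi\|\le1$.

Otherwise we can choose $\xi_1,\dots,\xi_b$ in turn, each $\xi_j\circ v$ being at distance more than $\delta$ from the span of its predecessors. Their Gram determinant then exceeds $\delta^{2b}$. By the Cauchy–Binet formula, this determinant equals
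$$\frac1{b!}\int\det\big(\xi_j(v(x_i))\big)^2\,\rho(dx_1)\cdots\rho(dx_b)\le\frac{(r\Gamma_b)^{2b}}{b!}\le\Big(\frac{e\,r^2\Gamma_b^2}b\Big)^b<\delta^{2b}.$$
This contradiction proves the claim.

Apply it on each cell $Q$ of level $k$ with positive mass, taking $\rho=\nu(\cdot\mid Q)$, $v(x)=x-x_{(J)}$ and $b=\lceil b_k\rceil$. We obtain a space of dimension at most $N_kb_k$, independent of $m$. It approximates the $k$-th term of the sum in (9) within $Cr_Jr_k^{\sigma-1}b_k^{-\theta}$ in $L^2(\nu)$. Take the sum of these spaces and of the span of the indicators of the cells of level $J$. ∎

**Proof of Lemma 4.** We may assume $\varepsilon<1$. Use the orthonormal basis $(\psi_{lj})$ of $L^2[0,1]$ made of dyadic piecewise polynomials of degree less than $\lceil\gamma\rceil$ (Alpert, 1993). Level $l\ge0$ has at most $C2^l$ elements, each supported on an interval of length at most $2^{1-l}$. For $l\ge1$ they are orthogonal to the polynomials of degree less than $\lceil\gamma\rceil$.

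For $u\in\mathcal C^{s,\gamma}(1)$, put $u_{lj}(x)=\int u(x,y)\psi_{lj}(y)\,dy$. Taylor's formula in $y$ and differentiation under the integral give
$$\sup_{x\in\mathcal F}|u_{lj}(x)|\le C2^{-l(\gamma+1/2)},\qquad u_{lj}\in\mathcal C^s(C2^{-l/2}).$$
Let $R_l=2^{-l\gamma/s}$ and $m(x)=2^{l(\gamma+1/2)}u_{lj}(R_lx)$. Both the supremum of $m$ and the Hölder constant of $D^\ell m$ are at most $C$. On any segment of unit length, the Taylor polynomial of $m$ is therefore bounded by $C$, and so are its coefficients. Polarization gives $m\in\mathcal C^s(C)$.

The image of $\nu$ under $x\mapsto x/R_l$ satisfies (H1) with constant $AR_l^{-d}$. Call *cost* either the entropy or the dimension; both add over coordinates. By (6), approximating each coefficient of level $l$ within $2^{-l/2}\varepsilon_l$ costs in total at most
$$C\,2^l\,AR_l^{-d}\,(2^{l\gamma}\varepsilon_l)^{-\kappa_0}=CA\,2^{l\gamma(\kappa_1-\kappa_0)}\varepsilon_l^{-\kappa_0}.$$
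This level then contributes at most $C\varepsilon_l^2$ to the squared error.

Choose $l_*$ with $2^{-l_*\gamma}\asymp\varepsilon$. Dropping the levels above $l_*$ contributes at most $C\varepsilon^2$. Put $\zeta=\gamma|\kappa_1-\kappa_0|/(2\kappa_0)$, and for $l\le l_*$ take
$$\varepsilon_l=\varepsilon\,2^{-\zeta(l_*-l)}\ \text{ if }\kappa_1>\kappa_0,\qquad\varepsilon_l=\varepsilon\,2^{-\zeta l}\ \text{ if }\kappa_1<\kappa_0 .$$
All the sums are geometric. The total error is at most $C\varepsilon$, and the total cost is at most $CA\varepsilon^{-\max(\kappa_0,\kappa_1)}$. Rescaling $\varepsilon$ completes the proof. ∎

**Proof of Theorem 4.** Put $\alpha=\min(\sigma,1+d\theta)$ and $N_k=A2^{kd}$. By Lemma 4 we need only prove (6). Its left side vanishes for $\varepsilon\ge1$, so we may take $\kappa_0=d/\alpha$.

*Entropy.* Suppose that $M\ge1$ points of the support of $\nu$ are $t$-shattered. Then $t\le2$. If $M\ge2A$, let $J$ be the largest integer with $2N_J\le M$. Since $\sigma-1\ne d\theta$, Lemma 2 gives
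$$t\le Cr_J\sum_{k=0}^J2^{-k(\sigma-1)}2^{-(J-k)d\theta}\le Cr_J^\alpha .$$
Thus $M<2A2^{(J+1)d}\le CAt^{-d/\alpha}$. The bound $M\le CAt^{-d/\alpha}$ also holds when $M<2A$. Now (8) gives (6).

*Dimension.* Use Lemma 3. If $\sigma-1<d\theta$, choose $d'<d$ with $\sigma-1<d'\theta$ and take $b_k=2^{(J-k)d'}$. If $\sigma-1>d\theta$, choose $d'>d$ with $\sigma-1>d'\theta$ and take $b_k=2^{Jd-kd'}$. In both cases the dimension is at most $CA2^{Jd}$ and the error is at most $C2^{-J\alpha}$. Taking the least $J$ for which this error bound is at most $\varepsilon$ gives (6) for $\mathcal W$. ∎

**Proof of Lemma 5.** *The selections.* The class $\mathcal H$ is bounded and equicontinuous on a separable space. By the Arzelà–Ascoli theorem, $\mathcal H_0$ and the finite nets exist. Enumerate the finite subsets of $\mathcal H_0$ and take the first net of least size. Moving the centres of a covering into $\mathcal H_0$ shows that $\log|\mathcal N_j|\le\mathcal E(\mathcal H,\nu,2^{-j}/3)$.

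For (4), consider the rational polynomials in $y$ and in a countable separating family of functionals. They are dense in $L^2(\nu\otimes dy)$. Enumerate their $D$-tuples and take the first whose span is admissible. All these conditions can be tested on the countable set $\mathcal H_0$, so the selections are measurable functions of $\nu$.

Let $(X_{n+1},Y_{n+1})$ be a further independent observation. The integrated error is the expected error at $x=X_{n+1}$. For this $x$, the measure $\nu$ is symmetric in $X_1,\dots,X_{n+1}$.

*The mixture.* Regard $p_g(x,\cdot)$ as the density of $\min(Y,1)$, with an atom representing $\{Y>1\}$. Put $q_i(x,\cdot)=\int p_g(x,\cdot)\,\pi_i(dg)$. Condition on the covariates. By the chain rule,
$$\sum_{i=0}^n\mathbb E\,\mathrm{KL}\big(p_h(X_{i+1},\cdot)\,\|\,q_i(X_{i+1},\cdot)\big)$$
is the divergence of the true joint law of the $n+1$ truncated responses from its $\pi_0$-mixture. Bound the mixture below by a single term $g\in\mathcal N_j$ with $\|g-h\|_\nu\le2^{-j}$. By Lemma 1(iii), the sum is at most
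$$j\log2+\log|\mathcal N_j|+C(n+1)4^{-j}.$$

Now average over the covariates. Exchanging $X_{i+1}$ and $X_{n+1}$ changes neither $\pi_i$ nor the law of $(X_1,\dots,X_{n+1},Y_1,\dots,Y_i)$. We may therefore replace $X_{i+1}$ by $X_{n+1}$ in the $i$-th term. By convexity, the expected divergence of $p_h(X_{n+1},\cdot)$ from the average of the $q_i(X_{n+1},\cdot)$ is at most the expectation of the last display divided by $n+1$.

This average has hazard (3), which takes its values in $[1/L,L]$. Lemma 1(iii) gives the first assertion.

*The projection.* Let $\Pi_{ji}$ be the operator on $L^2[0,1]$ with kernel $\Pi(X_j,\cdot\,;X_i,\cdot)/(n+1)$. The Hilbert–Schmidt norms satisfy $\sum_{i,j}\|\Pi_{ji}\|_{HS}^2\le D$.

Given the covariates, the estimate at $X_j$ computed from the other $n$ observations has mean $(\Pi f)(X_j,\cdot)-\Pi_{jj}f^{X_j}$. Its integrated variance is at most $L\sum_{i\ne j}\|\Pi_{ji}\|^2_{HS}$. By exchangeability, the error is the average over $j$ of these leave-one-out errors. It is therefore at most $2\,\mathbb E\|\Pi f-f\|_\nu^2+2L^2D/(n+1)$, which gives the second assertion. ∎

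**Proof of Lemma 6.** Let $0<\varrho\le1/8$. We take $\mu$ uniform on $M$ distinct points $z_i=\varrho x_i$, with $\|x_i\|\le1/2$. This law satisfies (H1) if $M\le\varrho^{-d}$, and it satisfies (H1′) if $\log M\le\varrho^{-\eta}$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. We give three constructions of functions $m_\omega\in\mathcal C^s(C)$, indexed by $\omega\in\{-1,1\}^M$, with $m_\omega(z_i)=\omega_i\delta$. The constant $C$ does not depend on $M$ or $\varrho$.

Apply (F3) in $\mathcal F^*$ to obtain $\xi_1,\dots,\xi_M$, and put $Tx=4(\xi_i(x))_{i\le M}\in\mathbb R^M$. Then $\|T\|\le8$. The image of the unit ball is convex, with support function at least $4|\cdot|$. It therefore contains the open Euclidean ball of radius $4$. Hence there are $x_i$ with $\|x_i\|\le1/2$ and $Tx_i=e_i$, the $i$-th coordinate vector.

(a) *Bumps.* Take
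$$m_\omega(x)=\varrho^s\sum_i\omega_i\,\chi\big(|Tx/\varrho-e_i|^2\big).$$
The summands have disjoint supports. Here $\delta=\varrho^s$, and $|m_\omega|\le\delta$ on all of $\mathcal F$.

(b) *Quadratic forms.* Take
$$m_\omega(x)=\chi(|Tx|^2)\sum_i\omega_i(Tx)_i^2 .$$
The diagonal form on $\mathbb R^M$ has operator norm one, so the derivatives are bounded independently of $M$. Here $\delta=\varrho^2$.

(c) *Linear functionals.* With $p=p_{\mathcal F}$, use (F4) instead to choose $x_i$ such that $\frac14\|a\|_p\le\|\sum a_ix_i\|\le\frac12\|a\|_p$. By Hölder's inequality and the Hahn–Banach theorem, there is $\xi_\omega\in\mathcal F^*$ of norm at most $4$ with $\xi_\omega(x_i)=\omega_iM^{-\tau}$. Take $m_\omega=\xi_\omega\,\chi(\xi_\omega)$. Here $\delta=\varrho M^{-\tau}$.

Let $\psi\not\equiv0$ be smooth and supported in $(0,1)$. For $B$ sign vectors $\omega^1,\dots,\omega^B$, define
$$h(x,y)=1+c_0\sum_{j=1}^Bm_{\omega^j}(x)\,\psi(By-j+1),\qquad y\ge0.$$
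Take $B=1$ in (b) and (c), and any integer $1\le B\le\varrho^{-s/\gamma}$ in (a). For each $y$, at most one term is nonzero. In (a) we also have $|m_\omega|B^\gamma\le1$. So these hazards belong to $\mathcal H$ for a small fixed $c_0$.

The $MB$ signs act on disjoint parts of $\{z_1,\dots,z_M\}\times[0,1]$. Changing one sign changes $h$ by a squared distance of order $\delta^2/(MB)$. By Lemma 1(iii), the divergence between the two laws of the sample is at most $Cn\delta^2/(MB)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives
$$\mathcal R_n\ge c\,\delta^2\qquad\text{whenever }n\delta^2\le CMB .$$

Under (H1), take $M=\lfloor\varrho^{-d}\rfloor$, and take $B=\lfloor\varrho^{-s/\gamma}\rfloor$ in (a). Then $MB\asymp\delta^{-\kappa}$, where $\kappa$ equals $\kappa_1$, $d/2$ and $d/(1+d\tau)$ in the three cases. Choosing $\varrho$ so that $\delta\asymp n^{-1/(2+\kappa)}$ proves the first bound.

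Under (H1′), take $M=n$, $B=1$ and $\varrho=(\log n)^{-1/\eta}$. Constructions (a) and (b) give $\mathcal R_n\ge c\varrho^{2\min(s,2)}$. When $\tau=0$, construction (c) gives $\mathcal R_n\ge c\varrho^2$. ∎

**Proof of Lemma 7.** Choose $x_i$ and $\xi_j$ in the unit balls so that $G=(\xi_j(x_i))_{i,j\le k}$ has $|\det G|\ge(\Gamma_k/2)^k$. Its singular values $\lambda_a$ are at most $k$. Suppose that exactly $k'$ of them are at least $\Gamma_k/4$. Then $(\Gamma_k/2)^k\le k^{k'}(\Gamma_k/4)^{k-k'}$. Since $\Gamma_k\ge1$, this gives
$$k'\ge\frac{k\log2}{\log(4k)}.\tag{10}$$

Let $k$ be large, $\varrho=k^{-1/d}$ and $n=\lceil k^{1+2/\kappa_3}\rceil$. Let $\mu$ be uniform on the distinct points $z_i=\varrho x_i/2$. It satisfies (H1). Fix a smooth $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. Consider the $2k$ conditional densities
$$f^x(y)=e^{-y}\pm c_0\,\xi_j(x)\chi(\xi_j(x))\,\psi(y),\qquad y\ge0 .$$
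The hazard of $e^{-y}+t\psi(y)$ is smooth in $(t,y)$ for small $t$, and equals $1$ at $t=0$. So (H2) holds for a small fixed $c_0$. On the support of $\mu$ we have $f^{z_i}=e^{-y}+u_i\psi$, where $u=\pm(c_0\varrho/2)Ge_j$.

Let $\widetilde f$ be a linear smoother with finite error at these laws, and put $\widehat u_i=\int(\widetilde f^{z_i}(y)-e^{-y})\psi(y)\,dy$. Its error is at least $k^{-1}\mathbb E|\widehat u-u|^2$.

Condition on the covariates, on the event that each $z_i$ occurs at most $2n/k$ times. By Chernoff's bound, this event has probability at least $1-ke^{-n/(3k)}\ge1/2$. Up to a constant vector, $\widehat u=\sum_lw_l(Y_l)$ with $\mathbb R^k$-valued functions $w_l$. The summands are independent, so each is square integrable. Consequently
$$\mathbb E\widehat u=u^0+Uu,\qquad Ue_i=\sum_{l:\,X_l=z_i}\int w_l\,\psi,$$
where $u^0$ and $U$ do not depend on $u$.

Since $\int\psi=0$ and $f\ge c$ on $[0,1]$, the Cauchy–Schwarz inequality gives $\mathbb E|w_l(Y_l)-\mathbb Ew_l(Y_l)|^2\ge c|\int w_l\psi|^2$. A second application, to the sums defining $Ue_i$, shows that the total variance of $\widehat u$ is at least $c(k/n)\|U\|_{HS}^2$. The squared bias, averaged over $j$ and the sign, is at least $c(\varrho^2/k)\|(I-U)G\|_{HS}^2$.

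Let $v_a$ be the left singular vectors of $G$. We have $|(I-U)v_a|^2+|Uv_a|^2\ge1/2$. By (10), the average error is at least
$$\frac ck\sum_a\Big\{\frac{\varrho^2\lambda_a^2}k|(I-U)v_a|^2+\frac kn|Uv_a|^2\Big\}\ge\frac c{\log k}\min\Big\{\frac{\varrho^2\Gamma_k^2}k,\ \frac kn\Big\}.$$
Along a sequence with $\Gamma_k=k^{1/2-\tau_{\rm lin}+o(1)}$, both terms of the minimum are $k^{-2/\kappa_3+o(1)}$, because $1/\kappa_3=1/d+\tau_{\rm lin}$. This equals $n^{-2/(2+\kappa_3)+o(1)}$. ∎

**Proof of Theorem 3.** The lower bound is Lemma 6. For the upper bound, apply Lemma 2 with $N_k=\exp(A2^{k\eta})$.

If $\tau>0$, fix $0<\theta<\tau$. A $t$-shattered set of at least $2N_Jr_J^{-1/\theta}$ points forces $t\le C(r_J^\sigma+r_J^2)\le Cr_J^\sigma$. If $\tau=0$, take $\theta=0$. A $t$-shattered set of at least $2N_J$ points then forces $t\le Cr_J$. In both cases $\mathrm{fat}(t)\le\exp(Ct^{-\eta/\beta})$ for $t\le2$.

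By (F2), $\mathcal E(\mathcal C^s(L),\nu,\varepsilon)\le\exp(C\varepsilon^{-\eta/\beta})$ for $\varepsilon<1$. A function of $\mathcal H$ is determined within $\varepsilon$ by its sections at $C\varepsilon^{-1/\min(\gamma,1)}$ equally spaced times. So the same entropy bound holds for $\mathcal H$, with a larger $C$.

In Lemma 5, take $2^{-j}$ to be a sufficiently large multiple of $(\log n)^{-\beta/\eta}$. The entropy is then at most $\sqrt n$, and the error is at most $C(\log n)^{-2\beta/\eta}$. ∎

## 5. Conclusion and Perspectives

For Hölder hazards and covariates with polynomial covering numbers, we have determined the minimax exponent of the integrated quadratic error in every infinite-dimensional separable Banach space. We have also determined the exponent of linear smoothers of the conditional density. Two norms with the same small ball behaviour can give different rates. For $s=\gamma=2$, the rate suggested by (1) is achievable for every $d$ in $L^2$. For some $d$ it is out of reach of all estimators in $L^1$, and out of reach of all linear smoothers in $L^{12}$.

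Several questions remain. When two terms tie for the maximum in (5), or when the supremal type is not attained, we do not in general identify the factor $n^{o(1)}$. The least favourable covariate laws depend on $n$, so a particular law may allow faster rates. Theorem 2 does not cover tuning that uses the responses. Finally, (3) and (4) are theoretical constructions, and it would be useful to have a practical nonlinear estimator with the minimax exponent in $L^q$ for $q>2$.
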